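# Optimal group structure estimation in panel data under arbitrary cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the individuals in a panel fall into a few unobserved groups, and that individual coefficient estimates are available together with their joint covariance matrix. We ask how many individuals must be misclassified when the estimates are Gaussian and this matrix is arbitrary. A union bound over all possible reassignments gives an elementary upper bound. We prove that it has a converse with the same constant in the exponent, up to a factor $1+\epsilon$ and a fixed weight per reassigned individual. The converse is non-asymptotic, applies to every procedure, and places no condition on the dependence. We deduce a sharp threshold for perfect classification in a class of models that includes approximate factor structures, multiway clustering and nearly singular covariances. A generalized least squares version of $k$-means attains the threshold without knowing the group centers or the number of groups.

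## 1 Introduction

Latent groups are a common way of modeling heterogeneous effects in panel data. Coefficients are equal within groups and differ between them, and the assignment of individuals has to be learned from the data. Available methods include $k$-means type algorithms (Lin and Ng, 2012; Bonhomme and Manresa, 2015), penalization (Su, Shi and Phillips, 2016) and binary segmentation (Wang and Su, 2021). Their theory gives sufficient conditions for correct classification.

Yu, Gu and Volgushev (2022) showed that the variances of the individual estimates are informative for this task. For one individual and two given centers, they prove that a variance-weighted distance classifies at least as well, asymptotically, as the loss function used for estimation. Their spectral procedure recovers all groups if $T\Delta^2\gg(\log n)^2$, where $T$ is the panel length and $\Delta$ the minimal separation. They point out that necessary and sufficient conditions and sharp misclassification rates are not available for spectral clustering. Their first question for future work is how to account for dependence across individuals.

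With independent observations, sharp results for Gaussian mixtures are known; see Löffler, Zhang and Zhou (2021), Chen and Yang (2021), Chen and Zhang (2021) and Ndaoud (2022). Dependence changes the problem because errors no longer occur one at a time. The cheapest mistake may reassign a pair of individuals, or a number of them that grows polynomially in $n$.

In the present paper, we treat all of these cases at once. Let $v$ range over all ways of reassigning individuals, let $|v|$ be the number of individuals involved, and let $q(v)$ be the squared Mahalanobis length of the resulting change in the coefficients. For every covariance matrix, we prove that the smallest achievable expected number of misclassified individuals lies between
$$
\log\sum_v\theta^{|v|}e^{-(1+\epsilon)q(v)/8}\qquad\text{and}\qquad\log\sum_v e^{|v|}e^{-q(v)/8}.
$$
The constant $\theta>0$ does not depend on $n$, the centers or the covariance. Under an identification condition the weights are negligible. This gives the critical panel length up to a factor $1+o(1)$, also when the centers and the number of groups are unknown.

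The closest earlier work is Li and Yang (2022), who study maximum likelihood under a general Gaussian noise covariance. Their converse requires a family of local alternatives whose test statistics have an asymptotically diagonal covariance, and it matches their upper bound under further margin conditions. Chung, Dadush, Liu and Peikert (2013, Lemma 3.4) give bounds without structural conditions for the related problem of decoding an infinite lattice. Their exponents are $q/2$ and $q/8$, a gap that corresponds to a factor of four in $T$. To our knowledge, no converse with the constant $1/8$ was known for general covariances.

The difficulty is that the test statistics of different reassignments can be correlated in any way. Our main tool is an information inequality for two draws from a Gaussian posterior (Lemma 5.1). We combine it with the fact that two reassignments with a common starting point differ by another reassignment.

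The rest of the paper proceeds as follows. Section 2 describes the setting, the estimator and some examples. Section 3.1 states the general results and Section 3.2 verifies their conditions. Section 4 concludes. Proofs are in the supplementary material.

## 2 Setting and proposed methodology

### 2.1 General setting

There are $n$ individuals and $G\ge2$ groups with distinct centers $b_1,\dots,b_G\in\mathbb R^p$. Put $[G]=\{1,\dots,G\}$ and $\Delta=\min_{a\ne a'}\|b_a-b_{a'}\|$. For an assignment $h\in[G]^n$ and candidate centers $c=(c_1,\dots,c_G)$, write
$$
X_hc=(c_{h_1},\dots,c_{h_n})\in\mathbb R^{np},\qquad \beta(h)=X_hb .
$$
Given the true assignment $g$, the stacked individual estimates satisfy
$$
\hat\beta\sim\mathcal N(\beta(g),\Omega),\tag{2.1}
$$
where $\Omega$ is any positive definite $np\times np$ matrix. We write $\|u\|_\Omega^2=u^\top\Omega^{-1}u$.

In a linear panel with fixed regressors and Gaussian errors, (2.1) holds exactly. If the error covariance is known, the generalized least squares estimate of the individual coefficients is sufficient for them. Our lower bounds then also cover procedures that use the raw data. For non-linear models, (2.1) is the usual normal approximation, whose error we do not study.

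**Assumption 2.1.** There is $\pi_0>0$ such that $\mathbb P(g_i=a\mid g_j,\ j\neq i)\ge\pi_0$ for all $i$ and $a$.

Memberships may thus be dependent and need not be identically distributed. A lower bound on the risk under this assumption is also a minimax lower bound over fixed assignments.

Let $d(h,g)=\#\{i:h_i\ne g_i\}$. When the centers are unknown, we count errors by $\operatorname{err}(h,g)=\min_\sigma d(\sigma\circ h,g)$, where $\sigma$ runs over the permutations of $[G]$.

### 2.2 Joint reassignments

A *move* $v$ consists of a set $\operatorname{supp}v$ of individuals and, for each $i$ in this set, an ordered pair $(a_i,a_i')$ of distinct labels. Its size is $|v|=|\operatorname{supp}v|$. The move *applies* to $h$ if $h_i=a_i$ throughout its support, and it then replaces each $a_i$ by $a_i'$.

Let $\delta(v)\in\mathbb R^{np}$ have blocks $b_{a_i'}-b_{a_i}$ on the support and zero elsewhere. Define
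$$
q(v)=\|\delta(v)\|_\Omega^2,\qquad Z(\theta,t)=\sum_v\theta^{|v|}e^{-tq(v)/8}.\tag{2.2}
$$
The sum includes the empty move, so $Z\ge1$. If $\Omega$ is proportional to $1/T$, the argument $t$ corresponds to a panel of length $tT$.

If $v$ applies to $g$, the likelihood prefers the modified assignment to $g$ with probability $\Phi(-\sqrt{q(v)}/2)\le e^{-q(v)/8}$. For a single individual, this is the error probability in the local analysis of Yu, Gu and Volgushev (2022).

### 2.3 Proposed methodology

Let $\hat\Omega$ be an estimate of $\Omega$.

**Algorithm 1 (generalized least squares $k$-means).**

1. For $G'=1,2,\dots$, minimize $\|\hat\beta-X_hc\|^2_{\hat\Omega}$ over $h\in[G']^n$ and $c\in\mathbb R^{G'p}$.
2. Let $\hat G$ be the first $G'$ for which the minimum is at most $2np$.
3. Return $\hat G$ and the corresponding minimizer $\hat g$.

Only summary statistics are needed. The objective is the Gaussian likelihood, and we claim no novelty for it.

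### 2.4 Examples

In all examples $\Omega=\Sigma/T$. In Examples 2.1–2.3 we take $p=1$ and $G=2$.

**Example 2.1 (Independent estimates).** Let $\Sigma=I$.

**Example 2.2 (Correlated pairs).** The individuals form independent pairs. Each block of $\Sigma$ has unit diagonal and correlation $\rho\in[0,1)$.

**Example 2.3 (Estimates benchmarked to aggregates).** Independent estimates are combined with $r=\lceil n^\alpha\rceil$ very accurate linear aggregates, where $0<\alpha<1$. Specifically, $\Sigma^{-1}=I+n^4B^\top B$ for a known $r\times n$ matrix $B$ drawn with independent standard normal entries.

**Example 2.4 (Common shocks).** Let $\Sigma=\Sigma_0+\Sigma_1$. The matrix $\Sigma_0$ has bounded spectral norm. The matrix $\Sigma_1$ is the covariance of factors or cluster shocks of arbitrary strength.

## 3 Theoretical Analysis

### 3.1 Generic results

The main result holds for fixed $n$ and makes no assumption on $\Omega$.

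**Theorem 3.1.** *For every $\epsilon\in(0,1]$ there is $\theta=\theta(\epsilon,G,\pi_0)\in(0,1)$ such that the following holds under (2.1) and Assumption 2.1, for all $n$, $p$, centers and $\Omega$.*

*(i) Every estimator $\tilde g$, even one that knows the centers, $\Omega$ and the law of $g$, satisfies*
$$
\mathbb E\,e^{-d(\tilde g,g)}\le \frac1{Z(\theta,1+\epsilon)}.
$$

*(ii) A minimizer $\bar g$ of $h\mapsto\|\hat\beta-\beta(h)\|_\Omega$ satisfies $\mathbb E\,e^{d(\bar g,g)}\le Z(e,1)$.*

*In particular, no estimator equals $g$ with probability above $1/Z(\theta,1+\epsilon)$, and*
$$
\log Z(\theta,1+\epsilon)\ \le\ \inf_{\tilde g}\mathbb E\,d(\tilde g,g)\ \le\ \log Z(e,1).
$$

Part (ii) is a union bound, and the content of the theorem is part (i). Its proof covers every Gaussian linear regression with finitely-valued coefficients, whatever the design matrix.

We next let $n\to\infty$ with $G$, $p$ and $\pi_0$ fixed. The centers and $\Omega$ may depend on $n$. Define
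$$
F_n(t)=\log Z(1/\log n,\ t),
$$
and let $t_n$ solve $F_n(t_n)=1/2$. The solution is unique because $F_n$ decreases continuously and strictly from $F_n(0)>1/2$ to zero.

**Assumption 3.1.** Let $R_n=n+\max_vq(v)$. There is a sequence $K_n$ with $K_n/\log\log R_n\to\infty$ such that, with probability tending to one,
$$
\min_c\|X_hc-\beta(g)\|^2_\Omega\ge K_n\operatorname{err}(h,g)\quad\text{for all }h\in[G]^n.\tag{3.1}
$$

**Assumption 3.2.** The estimate $\hat\Omega$ is independent of $(g,\hat\beta)$, and $\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}-I$ tends to zero in spectral norm, in probability.

Assumption 3.1 is an identification condition. If $R_n$ is polynomial in $n$, it asks for little more than $\log\log n$ of signal per error. Perfect classification in Example 2.1 needs $8\log n$.

**Theorem 3.2.** *Let (2.1) and Assumption 2.1 hold, and fix $\epsilon\in(0,1)$.*

*(i) For every sequence of estimators, $\operatorname{err}(\tilde g,g)\ge F_n(1+\epsilon)-\epsilon$ with probability tending to one.*

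*(ii) Under Assumptions 3.1 and 3.2, Algorithm 1 satisfies $\hat G=G$ and $\operatorname{err}(\hat g,g)\le F_n(1-\epsilon)$ with probability tending to one.*

*Consequently, if $\liminf t_n>1$, every procedure classifies perfectly with probability tending to zero. If $\limsup t_n<1$ and Assumptions 3.1 and 3.2 hold, Algorithm 1 does so with probability tending to one.*

For $\Omega=\Sigma/T$, the number $T^*=t_nT$ depends only on $\Sigma$ and the centers. It is the critical panel length. For shorter panels, the theorem gives the optimal number of errors up to an arbitrarily small relative change in $T$. To this order, nothing is lost by not knowing the centers or $G$.

### 3.2 Verification of the high level conditions in the examples

Assumption 3.1 holds when the strong part of the dependence is spread over many individuals.

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $\max_{a,a'}\|b_a-b_{a'}\|\le M\Delta$ for a constant $M$. Let $\mathcal F\subset(\mathbb R^p)^n$ be a proper subspace that contains all vectors $(z,\dots,z)$ and satisfies*
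$$
\max_i\|f_i\|^2\le\kappa\|f\|^2\quad\text{for all }f\in\mathcal F,\qquad \kappa\log n\to0 .
$$
*Let $P^\perp$ be the projection onto $\mathcal F^\perp$. Then (3.1) holds with probability tending to one for $K_n=c_0\Delta^2/\|P^\perp\Omega P^\perp\|$, where $c_0>0$ depends only on $\pi_0$.*

For $\Omega=\Sigma/T$, Assumption 3.1 therefore holds if
$$
\|P^\perp\Sigma P^\perp\|=O(1),\qquad\lambda_{\min}(\Sigma)\ge n^{-O(1)},\qquad T\Delta^2/\log\log n\to\infty .
$$

In Example 2.4, let $\mathcal F$ be spanned by the constants and the range of $\Sigma_1$. The condition on $\kappa$ holds in the following cases.

- For a fixed number of factors, $\kappa=O(1/n)$ if $\mathcal F$ has a basis with bounded entries whose Gram matrix has eigenvalues of order $n$.
- For cluster shocks, $\kappa$ is the inverse of the smallest cluster size. All clusters much larger than $\log n$ are allowed.
- For row and column shocks on a square array, $\kappa\le2/\sqrt n$.

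In the other examples we take $\mathcal F$ to be the constants and compute $T^*$.

*Example 2.1.* Here $F_n(1)=n\log(1+2e^{-T\Delta^2/8}/\log n)$, so $T^*\Delta^2\sim8\log n$.

*Example 2.2.* The sum (2.2) factorizes over pairs. Within a pair, $q(v)/(T\Delta^2)$ takes the nonzero values $1/(1-\rho^2)$ and $2/(1\pm\rho)$. Hence
$$
T^*\Delta^2\sim8\max\{1-\rho^2,\ (1+\rho)/2\}\log n.
$$
For $\rho>1/2$, conditional variances of single individuals give the wrong threshold.

*Example 2.3.* With probability tending to one over $B$,
$$
T^*\Delta^2\sim8(1-\alpha)\log n.
$$
To see this, put $T\Delta^2=8\tau\log n$. Since $\mathbb P(\chi^2_r\le n^{-3})\le n^{-3r/2}$, a union bound shows that all of the at most $(3n)^r$ nonempty moves of size at most $r$ have $q(v)\ge nT\Delta^2$. They contribute $o(1)$ to $Z$. The larger moves contribute at most $\sum_{j>r}(2en^{1-\tau}/j)^j$, which vanishes if $\tau>1-\alpha$.

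Conversely, apply Lemma 5.6(c) below to project out the $r$ aggregates. It shows that $F_n(1)$ is at least its value in Example 2.1 minus $O(r\log n)$. This diverges if $\tau<1-\alpha$.

In this example the threshold is determined entirely by moves of more than $n^\alpha$ individuals. It cannot be found from local alternatives.

## 4 Conclusion

For Gaussian estimates, the sum (2.2) bounds the difficulty of group structure estimation from both sides, for every form of dependence. Under an identification condition it gives the critical panel length, and weighting by the full covariance matrix is optimal.

Several questions remain. Algorithm 1 requires an exact combinatorial minimization, and we make no claim about its running time. We assume that a good estimate of $\Omega$ is available. The constant $\theta$ obtained from the proof is very small. Finally, when Assumption 3.1 fails, Theorem 3.1 still holds, but its two bounds need not give the same critical length. This can occur for clusters of size comparable to $\log n$ with a dominant common shock.

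---

# SUPPLEMENTARY MATERIAL

## 5 Proofs

### 5.1 Notation

Entropy $H$ and mutual information $I$ are measured in nats. Unless stated otherwise, $\xi$ and $\zeta$ are standard normal vectors.

Given vectors $\psi_i(a)$ in a Euclidean space, the associated *signal map* is
$$
x(v)=\sum_{i\in\operatorname{supp}v}\{\psi_i(a_i')-\psi_i(a_i)\}.
$$
The associated *additive experiment* observes $\sum_i\psi_i(g_i)+\xi$, with $\xi$ independent of $g$. After whitening, (2.1) is an additive experiment with $x=\Omega^{-1/2}\delta$. Linear images and direct sums of signal maps are signal maps. Put
$$
W_x(\theta)=\sum_v\theta^{|v|}e^{-\|x(v)\|^2/2},
$$
and let $W_{x,S}(\theta)$ be the same sum over moves supported in $S$.

Taking the $\psi_i(a)$ orthogonal with length $2^{-1/2}$ gives a signal map $\iota$ with $\|\iota(v)\|^2=|v|$. Thus
$$
W_{x}(e^{-K/2})=W_{x\oplus\sqrt K\iota}(1),\qquad K\ge0.\tag{5.1}
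$$

In Steps 2–4, $F=\log W_x(1)$, and the *Gibbs law* gives $v$ probability $e^{-\|x(v)\|^2/2-F}$. Since relative entropy is non-negative, every random move $D$ satisfies
$$
H(D)\le\tfrac12\mathbb E\|x(D)\|^2+F,\tag{5.2}
$$
with equality for the Gibbs law.

Suppose that $V$ and $V'$ apply to the same assignment and turn it into $h$ and $h'$. Their *difference* $D$ is the move from $h'$ to $h$, so that $x(D)=x(V)-x(V')$. Their *common part* $U$ is the restriction of $V$ to $\{i:h_i=h_i'\}$. It is also a restriction of $V'$. Given the starting assignment, $(U,D)$ determines $(V,V')$, and $(V',D)$ determines $V$.

A *base* for a random move $V$ is a random assignment $A$ that equals the starting labels of $V$ on its support and is independent and uniform elsewhere. Then $V$ applies to $A$, and
$$
I(V;A)=H(A)-H(A\mid V)\le \mathbb E|V|\log G.\tag{5.3}
$$

We use the following standard facts.

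- **I-MMSE** (Guo, Shamai and Verdú, 2005). For a finitely-valued vector $X$ and $Y_s=\sqrt sX+\xi$, we have $\frac{d}{ds}I(X;Y_s)=\frac12\mathbb E\|X-\mathbb E[X\mid Y_s]\|^2$.
- **De Bruijn's identity** (Stam, 1959). If $Y$ has finite variance and $Y_u=Y+\sqrt u\,\zeta$ has density $f_u$, the differential entropy of $Y_u$ has derivative $\frac12\mathbb E\|\nabla\log f_u(Y_u)\|^2$ in $u>0$.
- **Gaussian concentration.** An $L$-Lipschitz function $\Gamma$ of $\xi$ has variance at most $L^2$, and $\mathbb P(\Gamma\le\mathbb E\Gamma-t)\le e^{-t^2/(2L^2)}$.
- **Sign patterns** (a standard consequence of Warren, 1968). A family of $m\ge k$ polynomials of degree at most two in $k$ variables has at most $(16em/k)^k$ sign patterns in $\{-,0,+\}^m$.

### 5.2 Proof of Theorem 3.1

For part (ii), condition on $g$. The minimizer equals the result of applying $v$ to $g$ with probability at most $e^{-q(v)/8}$. Multiply by $e^{|v|}$ and sum over $v$. The bounds on the expected number of errors follow from (i), (ii) and Jensen's inequality.

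The proof of (i) has six steps. Steps 1 and 2 show that any random move can be estimated well above a certain signal strength. Step 3 controls the remainder terms. Step 4 deduces that the noise is strongly aligned with some move. Steps 5 and 6 find such a move that applies to $g$.

**Step 1:** *An inequality for two posterior draws.*

**Lemma 5.1.** *Let $V$ be finitely-valued and $Y=x(V)+\xi$, with $\xi$ independent of $V$. Let $V'$ be a conditionally independent copy of $V$ given $Y$, and let $U$ be any function of $(V,V')$. Then*
$$
\Big(\tfrac12\mathbb E\|x(V)-x(V')\|^2\Big)^{1/2}\le I(V,V';Y\mid U)^{1/2}+I(U;Y\mid V)^{1/2}+I(U;Y\mid V')^{1/2}.
$$

*Proof.* Let $Y_u=Y+\sqrt u\,\zeta$, with $\zeta$ independent of everything else. For a function $R$ of $(V,V')$, consider the conditional score
$$
\sigma^R_u=\nabla\log f_{Y_u\mid R}(Y_u)=-u^{-1/2}\,\mathbb E[\zeta\mid R,Y_u].
$$
For processes indexed by $u$, use the Hilbert norm $\|\sigma\|_*^2=\frac12\int_0^\infty\mathbb E\|\sigma_u\|^2du$.

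If $R$ is a function of $R'$, then $\sigma_u^R=\mathbb E[\sigma_u^{R'}\mid R,Y_u]$. De Bruijn's identity therefore gives
$$
\frac d{du}I(R';Y_u\mid R)=-\tfrac12\mathbb E\|\sigma^{R'}_u-\sigma^R_u\|^2 .
$$
This information is at most $\mathbb E\|Y\|^2/(2u)$. As $u\downarrow0$ it tends to $I(R';Y\mid R)$, by data processing and lower semicontinuity. Hence
$$
I(R';Y\mid R)=\|\sigma^{R'}-\sigma^R\|_*^2.\tag{5.4}
$$

Fix $u$. Let $Q$ and $Q'$ be the conditional expectations given $(V,U,Y_u)$ and $(V',U,Y_u)$. These are orthogonal projections, so $Q-Q'=\frac12\{(2Q-I)-(2Q'-I)\}$ has norm at most one. Moreover,
$$
(Q-Q')(\sigma_u^{V,V'}-\sigma_u^U)=\sigma_u^{V,U}-\sigma_u^{V',U}.
$$
It follows that $\|\sigma^{V,U}-\sigma^{V',U}\|_*^2\le I(V,V';Y\mid U)$. By (5.4) and the triangle inequality, $\|\sigma^V-\sigma^{V'}\|_*$ is at most the right side of the claim.

Finally, $\sigma^V_u=(x(V)-Y_u)/(1+u)$. The same formula holds for $V'$, because $(V',Y)$ has the law of $(V,Y)$. As $\int_0^\infty(1+u)^{-2}du=1$, the norm $\|\sigma^V-\sigma^{V'}\|_*$ equals the left side. $\square$

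**Step 2:** *Every random move can be estimated.*

**Lemma 5.2.** *Let $V$ be a random move that applies to a fixed assignment, and let $k=\mathbb E|V|$. Put $Y_s=\sqrt s\,x(V)+\xi$ and $\operatorname{mmse}(s)=\mathbb E\|x(V)-\mathbb E[x(V)\mid Y_s]\|^2$. For $s>1$,*
$$
H(V\mid Y_s)\le\operatorname{mmse}(s)+F\le\frac{4(k+F)}{(\sqrt s-1)^2}+F .
$$

*Proof.* Let $V'$ be a conditionally independent copy given $Y_s$. Let $D$ and $U$ be the difference and the common part. Then $\mathbb E\|x(D)\|^2=2\operatorname{mmse}(s)$, so (5.2) gives $H(D)\le\operatorname{mmse}(s)+F$. The first inequality follows from $H(V\mid Y_s)=H(V\mid V',Y_s)\le H(D)$.

Since $(U,D)$ determines $(V,V')$, we have $I(V,V';Y_s\mid U)\le H(D)$. Given $V$, there are at most $2^{|V|}$ possibilities for $U$. Hence $I(U;Y_s\mid V)\le k\log2$, and likewise for $V'$. Lemma 5.1, applied to $\sqrt s\,x$, yields
$$
\sqrt{s\operatorname{mmse}(s)}\le\sqrt{\operatorname{mmse}(s)}+\sqrt F+2\sqrt{k\log2}.
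$$
Rearrange, and use the Cauchy–Schwarz inequality with $1+4\log2<4$. $\square$

**Step 3:** *The size of a typical move.* Put $C_0=2+3\log G$.

**Lemma 5.3.** *Under the Gibbs law, $F\le C_0\mathbb E|V|$. Consequently, for $0<\theta'\le\theta\le1$,*
$$
\log W_x(\theta')\le(\theta'/\theta)^{1/C_0}\log W_x(\theta).\tag{5.5}
$$

*Proof.* Let $k=\mathbb E|V|$ and $m=\mathbb E\|x(V)\|^2$. Let $A$ be a base and $V'$ a conditionally independent copy of $V$ given $A$. Their difference satisfies $\mathbb E\|x(D)\|^2\le2m$. By (5.2) and (5.3),
$$
m+2F-2k\log G\le H(V,V'\mid A)\le H(D)+H(U\mid A)\le m+F+H(U\mid A).
$$
Let $\mu_i=\mathbb P(i\in\operatorname{supp}V\mid A)$. Then $\mathbb P(i\in\operatorname{supp}U\mid A)\le\mu_i^2$. A Bernoulli variable with mean $u$ has entropy at most $2\sqrt u$. Therefore $H(U\mid A)\le(2+\log G)\sum_i\mathbb E\mu_i=(2+\log G)k$, which proves the first claim.

By (5.1), the first claim says that $\log W_x(\theta)\le C_0\,\theta\frac d{d\theta}\log W_x(\theta)$ for all $\theta\le1$. Integration gives (5.5). $\square$

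**Step 4:** *The noise is aligned with some move.* Integrating the I-MMSE relation in the following way is familiar from all-or-nothing results; see Niles-Weed and Zadik (2020).

**Lemma 5.4.** *Let $V$ be any random move, with $k=\mathbb E|V|$, $m=\mathbb E\|x(V)\|^2$ and $H(V)\ge m/2-L$ for some $L\ge0$. Let $w$ be the supremum of $\mathbb E\langle\xi,x(V)\rangle$ over all couplings of $V$ and $\xi$. For $\gamma\in(0,1)$,*
$$
w\ge(1-2\gamma)m-\gamma^{-5}E,\qquad E=L+(4+\log G)k+5F .
$$

*Proof.* Let $A$ be a base, and let $Y_s=\sqrt s\,x(V)+\xi$ with $\xi$ independent of $(V,A)$. Write $\mathcal M(s)$ for the minimum mean squared error of $x(V)$ given $(Y_s,A)$.

Let $V'$ be a conditionally independent copy of $V$ given $(Y_s,A)$. Then $\mathbb E\langle Y_s,x(V')\rangle=\sqrt s\,m$ and $\mathbb E\langle x(V),x(V')\rangle=m-\mathcal M(s)$. Hence $\mathbb E\langle\xi,x(V')\rangle=\sqrt s\,\mathcal M(s)$. Since $V'$ has the law of $V$,
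$$
\mathcal M(s)\le\min\{m,\ w/\sqrt s\}.
$$
Put $s_1=(1+\gamma^2)^2$. Use the first bound below $(1-\gamma)^2$ and the second above it. The I-MMSE relation gives
$$
I(V;Y_{s_1}\mid A)=\tfrac12\int_0^{s_1}\mathcal M(s)\,ds\le\tfrac12(1-\gamma)^2m+(\gamma+\gamma^2)w .
$$
On the other hand, apply Lemma 5.2 conditionally on $A$ and average. Together with (5.3), this gives
$$
I(V;Y_{s_1}\mid A)\ge m/2-L-k\log G-4\gamma^{-4}(k+F)-F\ge m/2-\gamma^{-4}E .
$$
Compare the two bounds and use $(1-\gamma/2)/(1+\gamma)\ge1-2\gamma$. $\square$

**Lemma 5.5.** *For $\gamma\in(0,1/10)$ there is $K_0=K_0(\gamma,G)$ with the following property. If $\|x(v)\|^2\ge K|v|$ for all $v$ and some $K\ge K_0$, then*
$$
\mathbb P\big(\langle\xi,x(v)\rangle\le(1-5\gamma)\|x(v)\|^2\text{ for all }v\big)\le e/W_x(1).
$$

*Proof.* We may assume $F\ge1$. Let $\bar m$ be the mean of $\|x(v)\|^2$ under the Gibbs law. By Lemma 5.3, $\bar m\ge KF/C_0>4$ for large $K$.

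For $j\ge1$, let $P_j$ be the Gibbs probability of the shell $2^j\le\|x(v)\|^2<2^{j+1}$. Every nonempty move lies in a shell, so $\bar m\le\sum_j2^{j+1}P_j$. Shells with $2^j\le\bar m/4$ contribute at most $\bar m/2$ to this sum. Shells with $P_j<4^{-j}$ contribute at most $2$. Hence some shell has $2^j>\bar m/4$ and $P_j\ge4^{-j}$.

Let $V$ follow the Gibbs law conditioned on this shell, and define $k$ and $m$ as in Lemma 5.4. Then
$$
m\ge K,\qquad k\le m/K,\qquad F\le4C_0m/K,\qquad H(V)=m/2+F+\log P_j\ge m/2-2\log m .
$$
For large $K_0$, Lemma 5.4 gives $w\ge(1-3\gamma)m$.

Let $\Gamma$ be the maximum of $\langle\xi,x(v)\rangle/\|x(v)\|^2$ over the shell. On the shell, $m/2\le\|x(v)\|^2\le2m$, so $\Gamma$ is $\sqrt{2/m}$-Lipschitz. Under any coupling,
$$
\mathbb E\langle\xi,x(V)\rangle\le\mathbb E\big[\Gamma\|x(V)\|^2\big]\le m\,\mathbb E\Gamma+2m\sqrt{2/m}.
$$
Thus $\mathbb E\Gamma\ge1-4\gamma$ for large $K_0$. Gaussian concentration gives $\mathbb P(\Gamma\le1-5\gamma)\le e^{-\gamma^2m/4}$. This is at most $e^{-F}$ once $K_0\ge16C_0/\gamma^2$. $\square$

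**Step 5:** *Shifts, random subsets and projections.* Part (a) below is the Fourier positivity argument of Banaszczyk (1993). The replacement of weights by random subsets in part (b) follows an idea of Samorodnitsky (2020).

**Lemma 5.6.** *Let $x$ be a signal map.*

*(a) For weights $\theta_i\in[0,1/G]$, the function $u\mapsto\sum_v\big(\prod_{i\in\operatorname{supp}v}\theta_i\big)e^{-\|x(v)+u\|^2/2}$ is maximal at $u=0$.*

*(b) Let $S$ contain each individual independently with probability $\rho$. For $\theta\le G^{-2}$, we have $\mathbb E[1/W_{x,S}(\theta)]\le1/W_x(\rho\theta/2)$.*

*(c) Let $\Pi$ be an orthogonal projection of rank at most $r$, and let $\max_v\|x(v)\|\le R$ with $R\ge1$. For $\theta\le1/G$, we have $W_{(I-\Pi)x}(\theta)\le2(3R)^rW_x(\theta)$.*

*Proof.* (a) The sum equals
$$
\mathbb E\Big[e^{\mathrm i\langle\zeta,u\rangle}\prod_i\Big\{1-G\theta_i+\theta_i\Big|\sum_ae^{\mathrm i\langle\zeta,\psi_i(a)\rangle}\Big|^2\Big\}\Big],
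$$
and every factor in braces is non-negative.

(b) Replace the random weights $\theta\mathbf 1\{i\in S\}$ by $\rho\theta/2$, one individual at a time. With all other weights fixed, the sum has the form $W_0+\theta_iW_1$. Here $W_1$ consists of $G(G-1)$ shifted versions of $W_0$. By (a), $z=\theta W_1/W_0\le1$. Therefore
$$
\frac{1-\rho}{W_0}+\frac{\rho}{W_0(1+z)}\le\frac{1-\rho z/2}{W_0}\le\frac1{W_0+(\rho\theta/2)W_1}.
$$
No replacement decreases the expected reciprocal, which proves the claim.

(c) Take a $1$-net, of size at most $(3R)^r$, of the ball of radius $R$ in the range of $\Pi$. For every $v$, some point $u$ of the net satisfies $\|x(v)-u\|^2\le\|(I-\Pi)x(v)\|^2+1$. Sum over the net and use (a). $\square$

**Step 6:** *Completing the argument.*

Put $\gamma=\epsilon/40$ and $\lambda=\sqrt{1+\epsilon}/2$. Fix
$$
K>\max\{K_0(\gamma,G),\ 4\log G,\ 5\epsilon^{-1}\log(1/\pi_0)\},\qquad\theta_1=e^{-K/2}.
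$$
Consider any additive experiment that satisfies Assumption 2.1, and let $x$ be its signal map. Let $P^*$ be the largest probability with which an estimator equals $g$. We first show that
$$
P^*\le1/W_{\lambda x}(\pi_0\theta_1/2).\tag{5.6}
$$

*Additional data.* Supplying more observations can only increase $P^*$. We may therefore replace $x$ by $\tilde x=x\oplus\lambda^{-1}\sqrt K\iota$. Let $y=\lambda\tilde x$, so that $\|y(v)\|^2\ge K|v|$. Call $v$ *misleading* if $\langle\xi,y(v)\rangle>(1-5\gamma)\|y(v)\|^2$.

Suppose that a misleading move applies to $g$. We have $2\lambda^2\le1$ and $2\lambda(1-5\gamma)\ge(1+0.4\epsilon)(1-\epsilon/8)\ge1+\epsilon/5$. The move therefore raises the log-likelihood by
$$
\langle\xi,\tilde x(v)\rangle-\tfrac12\|\tilde x(v)\|^2\ge\frac{2\lambda(1-5\gamma)-1}{2\lambda^2}\|y(v)\|^2\ge\frac{\epsilon K}5|v|>|v|\log(1/\pi_0).
$$
By Assumption 2.1, it multiplies the prior probability by at least $\pi_0^{|v|}$. Hence $g$ is not a posterior mode. A posterior mode attains the optimal success probability, so
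$$
P^*\le\mathbb P(\text{no misleading move applies to }g).
$$

*From labels to random subsets.* We use the comparison method of McDiarmid (1981). Let $S$ contain each individual with probability $\pi_0$, independently of everything else. Condition on $\xi$.

For $0\le j\le n$, let $\mathcal E_j$ be the event that some misleading move satisfies two requirements: $g_i=a_i$ for all $i\le j$ in its support, and $i\in S$ for all $i>j$ in its support. To compare $\mathcal E_{j-1}$ with $\mathcal E_j$, condition also on $g_1,\dots,g_{j-1}$ and on $S\cap\{j+1,\dots,n\}$. Consider the misleading moves that meet all requirements at individuals other than $j$.

- If there are none, both events fail.
- If one of them does not involve $j$, both events hold.
- Otherwise, $\mathcal E_{j-1}$ has probability $\pi_0$ and $\mathcal E_j$ has probability at least $\pi_0$.

Thus $\mathbb P(\mathcal E_n)\ge\mathbb P(\mathcal E_0)$. Now apply Lemma 5.5 to the restriction of $y$ to $S$, followed by (5.1) and Lemma 5.6(b):
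$$
P^*\le\mathbb P(\mathcal E_0^c)\le\mathbb E\frac e{W_{y,S}(1)}=\mathbb E\frac e{W_{\lambda x,S}(\theta_1)}\le\frac e{W_{\lambda x}(\pi_0\theta_1/2)}.
$$

*Removing the factor $e$.* Apply this bound to $J$ independent copies of the experiment. They form an additive experiment with the same $\pi_0$, in which both $P^*$ and $W$ are raised to the power $J$. Taking $J$-th roots and letting $J\to\infty$ proves (5.6).

*Counting errors.* Let $\tilde g$ be any estimator. Reveal each true label independently with probability $1/e$, and correct $\tilde g$ on the revealed individuals. The corrected estimator equals $g$ with probability $\mathbb Ee^{-d(\tilde g,g)}$.

Condition on the unrevealed set $S'$ and on the revealed labels. After subtracting the known part of the signal, we have an additive experiment on $S'$ that satisfies Assumption 2.1. By (5.6) and Lemma 5.6(b) with $\rho=1-1/e\ge1/2$,
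$$
\mathbb Ee^{-d(\tilde g,g)}\le\mathbb E\frac1{W_{\lambda x,S'}(\pi_0\theta_1/2)}\le\frac1{W_{\lambda x}(\pi_0\theta_1/8)}.
$$
For $x=\Omega^{-1/2}\delta$ and $\theta=\pi_0\theta_1/8$, the last denominator is $Z(\theta,1+\epsilon)$. $\square$

### 5.3 Proof of Theorem 3.2

We record one consequence of Assumption 2.1. For a fixed set $\mathcal I$ and fixed labels $a_i$, the number of $i\in\mathcal I$ with $g_i=a_i$ stochastically dominates a binomial variable with parameters $|\mathcal I|$ and $\pi_0$. By Chernoff's bound,
$$
\mathbb P\big(\#\{i\in \mathcal I:g_i=a_i\}<\pi_0|\mathcal I|/2\big)\le e^{-\pi_0|\mathcal I|/8}.\tag{5.7}
$$

**Part (i).** Write $F=F_n(1+\epsilon)$. There is nothing to prove if $F\le\epsilon$. By (5.5), for large $n$ we have $\log Z(\theta,1+\epsilon)\ge L_nF$ with $L_n=(\theta\log n)^{1/C_0}\to\infty$. Apply Theorem 3.1(i) to each relabeling of $\tilde g$. For $F>\epsilon$, Markov's inequality gives
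$$
\mathbb P(\operatorname{err}(\tilde g,g)<F)\le G!\,e^{F-L_nF}\le G!\,e^{-(L_n-1)\epsilon}\to0 .
$$

**Part (ii).** Choose $\eta\in(0,1/2)$ with $(1+\eta)^{-2}\ge1-\epsilon/2$. By Assumption 3.2, we may condition on a value of $\hat\Omega$ that lies between $\Omega/(1+\eta)$ and $(1+\eta)\Omega$. Let $\mathcal E$ be the event (3.1), which depends only on $g$.

**Step 1:** *The number of groups.* At the true parameters, the objective is at most $(1+\eta)\chi^2_{np}$. This is below $2np$ with probability tending to one.

If $h$ uses fewer than $G$ labels, then $\operatorname{err}(h,g)$ is at least the smallest group size. By (5.7), that size is at least $\pi_0n/2$ with probability tending to one. On $\mathcal E$, the square root of the objective is then at least $(K_n\pi_0n/4)^{1/2}-(2np)^{1/2}$. This exceeds $(2np)^{1/2}$ for large $n$. Hence $\mathbb P(\hat G=G)\to1$, and from now on $\hat g$ denotes the minimizer with $G$ groups.

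**Step 2:** *One competing assignment.* Fix $g$ and $h$, and put $r=Gp$. Whiten with $\tilde\Omega=(1+\eta)\hat\Omega$. The noise $\xi$ then has covariance at most $I$. Let $\tilde\Pi$ project onto the range of $\tilde\Omega^{-1/2}X_h$, and put $\mu=(I-\tilde\Pi)\tilde\Omega^{-1/2}\beta(g)$.

If $\hat g$ is a relabeling of $h$, then $\|\mu+(I-\tilde\Pi)\xi\|^2\le\|\xi\|^2$. Equivalently, $\|\tilde\Pi\xi\|^2-2\langle\mu,\xi\rangle\ge\|\mu\|^2$. Writing $e^{\|\tilde\Pi\xi\|^2/4}=\mathbb E_\zeta e^{\langle\tilde\Pi\zeta,\xi\rangle/\sqrt2}$, we find
$$
\mathbb Ee^{\|\tilde\Pi\xi\|^2/4-\langle\mu,\xi\rangle/2}\le\mathbb Ee^{\|\tilde\Pi\zeta\|^2/4+\|\mu\|^2/8}\le2^{r/2}e^{\|\mu\|^2/8}.
$$
By Markov's inequality, the event has probability at most $2^{r/2}e^{-\|\mu\|^2/8}$.

Let $v$ be the move from $h$ to $g$, and let $\Pi_h$ project onto the range of $\Omega^{-1/2}X_h$. Since $\beta(g)=X_hb+\delta(v)$, the left side of (3.1) equals
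$$
q_h(v)=\|(I-\Pi_h)\Omega^{-1/2}\delta(v)\|^2 .
$$
Our choice of $\eta$ gives $\|\mu\|^2\ge(1-\epsilon/2)q_h(v)$.

**Step 3:** *Summation.* Label each competitor $h$ so that $|v|=\operatorname{err}(h,g)$. On $\mathcal E$ we then have $q_h(v)\ge K_n|v|$. The prior probability of $g$ is at most $\pi_0^{-|v|}$ times that of $h$. Sum over $v$ for fixed $h$, and then average over $h$ with its prior probability. With $N=\operatorname{err}(\hat g,g)$, this gives
$$
\mathbb E[(e^N-1)\mathbf 1_{\mathcal E}]\le\max_hZ_h(\tau_n)-1,
$$
where
$$
Z_h(\theta)=\sum_v\theta^{|v|}e^{-(1-\epsilon)q_h(v)/8},\qquad\tau_n=2^{r/2}e\,\pi_0^{-1}e^{-\epsilon K_n/16}.
$$

Write $F=F_n(1-\epsilon)$. For large $n$, (5.5) and Lemma 5.6(c) give
$$
\log Z_h(\tau_n)\le(\tau_n\log n)^{1/C_0}\{F+\log2+r\log(3R_n)\}\le a_n(F+1).
$$
Here $a_n\to0$ uniformly in $h$, because $K_n/\log\log R_n\to\infty$.

If $N>F$, then $N\ge\max(1,F)\ge(F+1)/2$. By Markov's inequality and convexity of the exponential,
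$$
\mathbb P(N>F,\ \mathcal E)\le\frac{e^{a_n(F+1)}-1}{e^{(F+1)/2}-1}\le2a_n\to0 .
$$

The last two claims of the theorem follow from (i) and (ii) with small $\epsilon$, since $\operatorname{err}$ is an integer. $\square$

### 5.4 Proof of Theorem 3.3

Let $P$ be the projection onto $\mathcal F$, and put $\eta=\pi_0/100$.

**Step 1:** *Known centers.* We show that, with probability tending to one,
$$
\|P^\perp(\beta(h)-\beta(g))\|^2\ge\eta\Delta^2d(h,g)\quad\text{for all }h.\tag{5.8}
$$
Let $\delta=\beta(h)-\beta(g)$ and $j=d(h,g)$. From $\|P\delta\|^2=\langle P\delta,\delta\rangle\le\sqrt{j\kappa}\,\|P\delta\|\|\delta\|$ we get $\|P\delta\|^2\le j\kappa\|\delta\|^2$. This proves (5.8) for $j\le1/(2\kappa)$.

For larger $j$ we use Maurey's sampling argument (Pisier, 1981). Write $\delta$ as the sum of its $j$ nonzero blocks $\delta^{(i)}$, so that $\|P\delta^{(i)}\|^2\le\kappa M^2\Delta^2$. Draw $\ell=\lceil j\kappa M^2/\eta\rceil$ of these blocks independently and uniformly, and let $\phi$ be the average of the vectors $jP\delta^{(i)}$. Then $\mathbb E\|\phi-P\delta\|^2\le\eta j\Delta^2$, so some outcome satisfies this bound. All outcomes belong to a deterministic set of size at most $(nG^2)^\ell$. This size is $e^{o(j)}$, uniformly in $j>1/(2\kappa)$.

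Suppose that (5.8) fails for $h$. Then $\|\delta-\phi\|^2\le4\eta j\Delta^2$. The set $\mathcal B=\{i:\|\delta_i-\phi_i\|\ge\Delta/2\}$ therefore has at most $16\eta j$ elements. It follows that $\mathcal I=\{i:\|\phi_i\|>\Delta/2\}$ has at least $j/2$ elements.

For $i\in \mathcal I$, let $a_i$ maximize $\langle b_a,\phi_i\rangle$ over $a$. If $g_i=a_i$, then $\langle\delta_i,\phi_i\rangle\le0$, and hence $i\in\mathcal B$. So at most $16\eta j<\pi_0|\mathcal I|/2$ members of $\mathcal I$ have $g_i=a_i$. Both $\mathcal I$ and the $a_i$ depend only on $\phi$. By (5.7), the probability that (5.8) fails is at most $\sum_{j>1/(2\kappa)}e^{o(j)-\pi_0j/16}\to0$.

**Step 2:** *Unknown centers.* Define
$$
\omega(c)=\min_{\sigma}\ \min_{z\in\mathbb R^p}\ \max_a\|c_{\sigma(a)}-b_a-z\|.
$$
For every $z$,
$$
\max_a\min_{a'}\|c_{a'}-b_a-z\|\ge\min\{\omega(c),\Delta/2\}.
$$
Indeed, if the left side is below $\Delta/2$, then matching each $b_a+z$ to its nearest candidate center defines a permutation.

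For $f\in\mathcal F$, let $a_i(c,f)$ be the smallest maximizing label when $z=f_i$. The vector of these labels is determined by the signs of $nG^4$ polynomials of degree at most two. The number of variables is $Gp+\dim\mathcal F\le Gp+\kappa np=o(n)$. The vector therefore takes $e^{o(n)}$ values.

By (5.7), with probability tending to one, every such vector agrees with $g$ in at least $\pi_0n/2$ places. On this event, every residual $u=X_hc-\beta(g)-f$ satisfies
$$
\|u\|^2\ge(\pi_0n/2)\min\{\omega(c),\Delta/2\}^2 .
$$

If $\omega(c)\ge\Delta/2$, this is at least $\pi_0\Delta^2\operatorname{err}(h,g)/8$. Otherwise, relabel $h$ and $c$ so that the optimal $\sigma$ is the identity. Then $X_hc$ differs from $\beta(h)$ by an element of $\mathcal F$ and a vector of norm at most $\sqrt n\,\omega(c)\le\sqrt{2/\pi_0}\,\|u\|$. By (5.8),
$$
\eta\Delta^2\operatorname{err}(h,g)\le\big(1+\sqrt{2/\pi_0}\big)^2\|u\|^2 .
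$$
In both cases, minimizing over $f$ gives $\|P^\perp(X_hc-\beta(g))\|^2\ge c_0\Delta^2\operatorname{err}(h,g)$.

**Step 3:** *Passing to the weighted norm.* For any vector $y$, the Cauchy–Schwarz inequality gives
$$
\|P^\perp y\|^4=\langle y,P^\perp y\rangle^2\le\|y\|^2_\Omega\;\|P^\perp\Omega P^\perp\|\;\|P^\perp y\|^2 .
$$
Taking $y=X_hc-\beta(g)$ yields (3.1). $\square$
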